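# On Linear Dual Variables and Compactness in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex functions with values in $R^k$, ordered by a pointed closed convex cone $M$ with nonempty interior. No lattice structure is assumed. We prove that every $M$-convex, $M$-continuous function on a compact convex subset of a locally convex space has a continuous linear $\epsilon$-subgradient at every point, for every $\epsilon>0$. In reflexive Banach spaces, the same holds for coercive $M$-convex functions with closed scalarizations. For nonsimplicial $M$, we determine the line-free closed convex sets in Banach spaces on whose closed convex subsets the theorem holds for bounded functions: they are the sets that we call midpoint compact. In particular, its validity on all closed bounded convex sets characterizes reflexivity. A duality theorem with positive linear multipliers, and without Slater's condition, is derived for compact convex programs with cone-continuous data, a bounded objective, and a midpoint compact constraint cone, provided that all feasible perturbations have ideal solutions.

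**Key Words.** $M$-convexity, $M$-continuity, approximate subgradients, Fenchel–Moreau theorem, reflexivity, Lagrangian functions.

## 1. Introduction

Let $X$ be a convex set in a locally convex space $E$, and let $f$ be a function from $X$ into $R^k$. When $k=1$, duality theory rests on the Fenchel–Moreau theorem: a lower semicontinuous convex function is approached at each point by its continuous affine minorants. For $k>1$, let $R^k$ be ordered by a pointed closed convex cone $M$ with an interior point $e$. The corresponding statement is that, for every $x_0\in X$ and $\epsilon>0$, there is a continuous linear operator $T:E\to R^k$ such that

$$f(x)\ge f(x_0)+T(x-x_0)-\epsilon e,\qquad\text{for all }x\in X. \tag{1}$$

Here, a single operator must serve all the scalarizations of $f$. Our problem is to determine when it exists.

Luc (Ref. 1) built a duality theory for $M$-convex, $M$-continuous functions on compact subsets of $R^n$, with linear as well as positively homogeneous dual variables; for this kind of continuity, see also Penot and Théra (Ref. 2). For a bounded function on a normed space, $M$-continuity says precisely that (1) holds with a homogeneous function $-\rho\|x-x_0\|e$ in place of $T(x-x_0)$. Thus, we are asking when homogeneous dual variables can be replaced by linear ones.

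Conjugate duality is well developed when the range is an order complete lattice (Zowe, Ref. 3; Borwein, Penot, and Théra, Ref. 4; Drapeau, Jamneshan, and Kupper, Ref. 5). In $R^k$, this requires $M$ to be simplicial, that is, generated by a basis. It excludes the semidefinite order and every polyhedral cone with more than $k$ extreme rays. For such cones, the Hahn–Banach extension theorem is false (see Ioffe, Ref. 6).

Without a lattice, subgradients are known to exist at interior points of continuity (Zowe, Ref. 7; Borwein, Ref. 8), and there is a theory for finite-dimensional $E$ (Luc, Tan, and Tinh, Ref. 9; Tinh and Kim, Ref. 10). These results do not reach infinite-dimensional compact sets, which have no interior points. Set-valued conjugation (Hamel, Ref. 11) needs no lattice, but it uses a separate functional for each scalarization.

In this paper, we show that compactness can replace the lattice structure, and we identify the kind of compactness that is needed. Midpoint compact sets are introduced in Section 2. In Section 3, we prove (1) for bounded $M$-convex, $M$-continuous functions on these sets. Section 4 treats unbounded functions with closed scalarizations, under a compactness or coercivity assumption. Section 5 contains the converse for every nonsimplicial cone and every line-free closed convex set in a Banach space. Section 6 is concerned with Lagrangian duality. It is restricted to programs all of whose feasible perturbations have ideal solutions, and we show that this restriction cannot be dropped.

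## 2. Preliminaries

Throughout, all locally convex spaces are real and Hausdorff, $X$ is a nonempty convex subset of $E$, and $M$, $e$ are as in Section 1. We write $y\le z$ if $z-y\in M$. With $M^*$ denoting the dual cone, put

$$K=\{\mu\in M^*:\langle\mu,e\rangle=1\},\qquad |y|=\max_{\mu\in K}|\langle\mu,y\rangle|.$$

The set $K$ is compact and contains a basis of $R^k$. We have $y\ge0$ if and only if $\langle\mu,y\rangle\ge0$ for all $\mu\in K$. Hence, $|y|\le r$ means that $-re\le y\le re$. The dual norm is denoted by $|\cdot|_*$.

For $f:X\to R^k$ and $\mu\in K$, let $f_\mu$ be equal to $\langle\mu,f\rangle$ on $X$ and to $+\infty$ outside $X$.

**Definition 2.1.** The function $f$ is *$M$-convex* if every $f_\mu$ is convex. It is *scalarly closed* if every $f_\mu$ is lower semicontinuous on $E$. It is *$M$-continuous* if, for every $x_0\in X$ and $\epsilon>0$, we have $f(x)\ge f(x_0)-\epsilon e$ for all $x\in X$ near $x_0$.

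Scalar closedness is often called star lower semicontinuity (Ref. 12). It does not require $X$ to be closed.

**Definition 2.2.** The set of continuous linear operators satisfying (1) is denoted by $\partial_\epsilon f(x_0)$. We say that $f$ is *regular* if this set is nonempty for all $x_0\in X$ and $\epsilon>0$.

A regular function is, in particular, the least upper bound of its continuous affine minorants. Our negative results concern regularity, and not this weaker property.

**Definition 2.3.** A closed convex set $C\subset E$ is *midpoint compact* if, whenever $(x_\alpha)$ and $(x'_\alpha)$ are nets in $C$ such that $(x_\alpha+x'_\alpha)/2$ converges in $E$, the net $(x_\alpha)$ has a weak cluster point.

This is a weak variant of the $\mu$-compactness studied by Protasov and Shirokov (Ref. 13), which requires the barycenter map to be proper. It passes to closed convex subsets. Two cases should be noted.

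*Case (a).* Every weakly compact convex set is midpoint compact. For symmetric sets, the converse is true, since one may take $x'_\alpha=-x_\alpha$.

*Case (b).* The positive cone of a Banach lattice is midpoint compact if and only if the order intervals are weakly compact. For necessity, take $x_\alpha\in[0,y]$ and $x'_\alpha=y-x_\alpha$. For sufficiency, if $x_\alpha+x'_\alpha\to y$, use

$$0\le x_\alpha-x_\alpha\wedge y\le|x_\alpha+x'_\alpha-y|,$$

where the order and the modulus are those of the lattice. Thus, the cones $L^p_+$, $1\le p<\infty$, and the set of probability densities in $L^1$ are midpoint compact.

**Lemma 2.1.** Let $X$ be closed. Every $M$-continuous function on $X$ is scalarly closed. For bounded functions, the converse holds.

**Proof.** The first assertion is immediate. For the second, let $|f|\le B$, with $B>0$. Choose $\nu_1,\dots,\nu_p\in K$ so that every $\mu\in K$ is within $\epsilon/(4B)$ of one of them. For $x\in X$ near $x_0$, we have $f_{\nu_j}(x)\ge f_{\nu_j}(x_0)-\epsilon/2$ for all $j$. Hence, $f_\mu(x)\ge f_\mu(x_0)-\epsilon$ for all $\mu\in K$. □

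The next lemma is known (Refs. 7 and 9).

**Lemma 2.2.** Let $F$ be $M$-convex on an open convex subset $O$ of a finite-dimensional space $V$, and let $h_0\in O$. There is a linear map $G:V\to R^k$ such that

$$F(h)\ge F(h_0)+G(h-h_0),\qquad\text{for all }h\in O.$$

**Proof.** Since $K$ contains a basis, $F$ is locally Lipschitz and differentiable almost everywhere. At a point of differentiability, the derivative satisfies the corresponding inequality, because every $F_\mu$ is convex. Let such points tend to $h_0$, and take a cluster point of the derivatives. □

## 3. Approximate Subgradients

We begin by describing what happens when (1) has no solution.

**Lemma 3.1.** Suppose that $0\in X$, $f(0)=0$, and $\partial_\epsilon f(0)$ is empty for some $\epsilon>0$. Then, there is a net $(\pi_\alpha)$ of finitely supported probability measures on $K\times X$ such that

$$\int\langle\mu,w\rangle\,x\,d\pi_\alpha(\mu,x)\to0\ \text{ in }E,\qquad\text{for all }w\in R^k, \tag{2}$$

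$$\limsup_\alpha\int f_\mu(x)\,d\pi_\alpha(\mu,x)\le-\epsilon. \tag{3}$$

**Proof.** Write $\mu\otimes x=(\mu^1x,\dots,\mu^kx)\in E^k$. Let $A\subset E^k\times R$ be the convex hull of the points $(\mu\otimes x,r)$, where $\mu\in K$, $x\in X$, and $r\ge f_\mu(x)$. It suffices to show that $(0,-\epsilon)$ lies in the closure of $A$.

Otherwise, there are a continuous linear functional $\Lambda$ on $E^k$ and a number $\beta$ such that

$$\Lambda(\xi)+\beta r>-\beta\epsilon,\qquad\text{for all }(\xi,r)\in A.$$

As $(0,0)\in A$, we have $\beta>0$, and we may take $\beta=1$. Write $\Lambda(\mu\otimes x)=-\langle\mu,Tx\rangle$, with $T$ linear and continuous. Then, $\langle\mu,f(x)-Tx\rangle>-\epsilon$ on $K\times X$. Hence, $T\in\partial_\epsilon f(0)$, a contradiction. □

To exclude (2) and (3), we shall bound the integral in (3) from below by the trace of a small operator on $R^k$.

**Theorem 3.1.** If $X$ is midpoint compact, then every bounded, $M$-convex, $M$-continuous function $f$ on $X$ is regular.

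**Proof.** Suppose that $\partial_\epsilon f(x_0)$ is empty. We may assume that $x_0=0$, $f(0)=0$, and $|f|\le B$. Take the net given by Lemma 3.1, and pass to a universal subnet. Every image of this subnet converges as soon as it has a cluster point.

Let $\mathcal C(K)$ be the space of continuous real functions on $K$, with the maximum norm. For $w\in R^k$, put $\hat w(\mu)=\langle\mu,w\rangle$. Then, $\hat e=1$ and $\|\hat w\|=|w|$. For $h\in\mathcal C(K)$, define

$$m_\alpha(h)=\int h(\mu)\,d\pi_\alpha,\qquad S_\alpha h=\int h(\mu)\,x\,d\pi_\alpha.$$

The limit $m(h)=\lim m_\alpha(h)$ exists, and $m$ is a positive linear functional with $m(1)=1$.

First, we show that $S_\alpha h$ converges weakly. We may assume that $\|h\|\le1/2$. Put $d_\alpha=h-m_\alpha(h)$. The functions $1\pm d_\alpha$ are nonnegative and have $\pi_\alpha$-integral one. Therefore, both points $S_\alpha(1\pm d_\alpha)$ lie in $X$. Their midpoint $S_\alpha1$ tends to zero, by (2). Midpoint compactness gives the weak convergence of $S_\alpha(1+d_\alpha)$, and hence that of

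$$S_\alpha h=S_\alpha(1+d_\alpha)-(1-m_\alpha(h))S_\alpha1.$$

Denote the limit by $Sh$. The map $S$ is linear, and $S\hat w=0$ for all $w$.

If $h$ is strictly positive, then the points $S_\alpha h/m_\alpha(h)\in X$ converge weakly to $Sh/m(h)$. Since $X$ is weakly closed, we can define

$$F(h)=m(h)\,f\big(Sh/m(h)\big).$$

This function is positively homogeneous and, by the $M$-convexity of $f$, subadditive. Thus, it is $M$-convex. Moreover,

$$|F(h)|\le B\|h\|,\qquad F(1+\hat w)=0\quad\text{for }|w|<1. \tag{4}$$

For $\nu\in K$, the function $f_\nu$ is convex and weakly lower semicontinuous. Consequently,

$$\langle\nu,F(h)\rangle\le\lim_\alpha\int h(\mu)f_\nu(x)\,d\pi_\alpha. \tag{5}$$

Now, fix $\eta>0$. There are $\nu_1,\dots,\nu_p\in K$ and strictly positive $h_1,\dots,h_p\in\mathcal C(K)$ such that

$$\Big|\sum_jh_j(\mu)\nu_j-\mu\Big|_*\le\eta,\qquad\text{for all }\mu\in K. \tag{6}$$

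Indeed, take a partition of unity subordinate to a cover of $K$ by balls of radius $\eta/2$ with centers $\nu_j$, and add a small positive constant to each member. From (3), (5), and (6), we obtain

$$\sum_j\langle\nu_j,F(h_j)\rangle\le-\epsilon+\eta B. \tag{7}$$

Let $V$ be the finite-dimensional space spanned by the $h_j$ and all the $\hat w$. Its strictly positive elements form an open convex subset of $V$ containing $1$. By Lemma 2.2, there is a linear map $G:V\to R^k$ with $G(h-1)\le F(h)$ on this subset. In particular,

$$\pm Gd\le F(1\pm d),\qquad\text{for }d\in V,\ \|d\|<1.$$

By (4), it follows that $\|G\|\le2B$ and that $G\hat w=0$ for all $w$. Hence, $G1=0$ and $Gh_j\le F(h_j)$. Note that the bound on $G$ does not depend on $\eta$.

Define an operator $\Gamma$ on $R^k$ by

$$\Gamma w=\sum_j\langle\nu_j,w\rangle Gh_j=G\Big(\sum_j\langle\nu_j,w\rangle h_j-\hat w\Big).$$

By (6), its norm is at most $2B\eta$, and so are the moduli of its eigenvalues. Therefore,

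$$\sum_j\langle\nu_j,F(h_j)\rangle\ge\sum_j\langle\nu_j,Gh_j\rangle=\operatorname{tr}\Gamma\ge-2kB\eta.$$

Together with (7), this gives $\epsilon\le(2k+1)B\eta$, which is false for small $\eta$. □

If $M$-continuity is strengthened to ordinary continuity, no condition on $X$ is needed.

**Theorem 3.2.** Let $f$ be $M$-convex on an arbitrary convex set $X$ and continuous at $x_0$ relative to $X$. Then, $\partial_\epsilon f(x_0)$ is nonempty for all $\epsilon>0$.

**Proof.** Assume that $x_0=0$, $f(0)=0$, and that (2), (3) hold. For a fixed $\alpha$, let $\pi_\alpha$ have masses $t_i>0$ at the points $(\mu_i,x_i)$, $i=1,\dots,p$. For strictly positive $h\in R^p$, put

$$F_\alpha(h)=\Big(\sum_it_ih_i\Big)\,f\Big(\sum_it_ih_ix_i\Big/\sum_it_ih_i\Big).$$

Let $G_\alpha$ be given by Lemma 2.2 at $1=(1,\dots,1)$. Homogeneity implies that $G_\alpha1=F_\alpha(1)$. Hence,

$$G_\alpha h\le F_\alpha(h)\le\sum_it_ih_if(x_i).$$

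Letting $h$ tend to the $i$th unit vector $\delta_i$, we get $G_\alpha\delta_i\le t_if(x_i)$. Put $\hat w=(\langle\mu_i,w\rangle)_i$ and $\Gamma_\alpha w=G_\alpha\hat w$. Then,

$$\int f_\mu(x)\,d\pi_\alpha\ge\sum_i\langle\mu_i,G_\alpha\delta_i\rangle=\operatorname{tr}\Gamma_\alpha.$$

For $|w|\le1/2$, we have

$$\pm\Gamma_\alpha w\le F_\alpha(1\pm\hat w)-F_\alpha(1).$$

The right-hand sides tend to zero, by (2) and the continuity of $f$ at $0$. Thus, $\Gamma_\alpha\to0$, contradicting (3). □

**Example 3.1.** One cannot take $\epsilon=0$, even at a single point of a compact set. Let

$$X=\Big\{x\in\ell_2:\sum n^2x_n^2\le1\Big\},\qquad a(x)=\sum x_n,\qquad f=(a,-a),\qquad M=R^2_+.$$

The function $f$ is affine and continuous on $X$. If (1) held with $\epsilon=0$ and $T=(T_1,T_2)$, then $a-T_1$ and $-a-T_2$ would both attain their minima over $X$ at $x_0$. They are nonzero functionals on the Hilbert space whose unit ball is $X$, so they would be positively proportional. This would imply that $(1,1,\dots)\in\ell_2$.

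## 4. Unbounded Functions

In this section, $f$ need not be bounded and $X$ need not be closed. If $f$ is $M$-convex and scalarly closed, its level sets

$$X_r=\{x\in X:f(x)\le re\}$$

are closed and convex. Moreover, $f$ is continuous on every segment in $X$, since this is true of finite lower semicontinuous convex scalar functions.

**Definition 4.1.** Let $E$ be a Banach space. We say that $f$ is *coercive* if there is $c>0$ such that

$$\|x\|\le c\,(1+f_\mu(x)^+),\qquad\text{for all }x\in X,\ \mu\in K,$$

where $t^+=\max(t,0)$. This holds automatically if $X$ is bounded.

The next lemma is a Baire category argument of the type used in open mapping theorems. The additional point is the uniformity in $\mu$.

**Lemma 4.1.** Let $E$ be a Banach space, and let $f$ be $M$-convex, scalarly closed, and coercive. Then, $f$ is bounded on each level set and is bounded below on $X$ by a multiple of $e$. Furthermore, for $x_0\in X$ and $\epsilon>0$, there are $z\in X$, $\tau\in(0,1]$, and $r$ such that $z$ and $2z-x_0$ lie in $X_r$,

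$$2f(z)-f(2z-x_0)\ge f(x_0)-\epsilon e, \tag{8}$$

and

$$z+t(x-z)\in X_r,\qquad\text{whenever }x\in X,\ \mu\in K,\ 0\le t(1+f_\mu(x)^+)\le\tau. \tag{9}$$

**Proof.** The level sets are bounded, by coercivity. Every $f_\mu$ has a continuous affine minorant, and hence is bounded on each level set. As $K$ contains a basis, the same is true of $f$.

Fix $\nu\in K$. The epigraph of $f_\nu$ is complete and is covered by the closed sets $X_n\times R$. By Baire's theorem, one of them contains a relative neighborhood of a point $(q_\nu,\rho)$ of the epigraph. Considering the points $(y,\rho+\delta)$ for a small $\delta>0$, we find that

$$\|y-q_\nu\|\le\delta\ \text{ and }\ f_\nu(y)\le f_\nu(q_\nu)+\delta\quad\text{imply}\quad y\in X_n. \tag{10}$$

In particular, $q_\nu\in X_n$. Let $B$ bound $|f|$ on $X_n$, and choose $\tau_\nu\in(0,1]$ with

$$\tau_\nu(c+\|q_\nu\|)\le\delta,\qquad\tau_\nu(1+B)\le\delta/2.$$

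Take $x\in X$ and $\mu\in K$ with $|\mu-\nu|_*<\delta/(4B+2)$. Consider the points

$$y_t=q_\nu+t(x-q_\nu),\qquad0\le t(1+f_\mu(x)^+)\le\tau_\nu.$$

Coercivity gives $\|y_t-q_\nu\|\le\delta$. If $|f(y_t)|\le B+1$, then

$$f_\nu(y_t)-f_\nu(q_\nu)\le f_\mu(y_t)-f_\mu(q_\nu)+\delta/2\le t(f_\mu(x)+B)+\delta/2\le\delta,$$

so that $y_t\in X_n$ and $|f(y_t)|\le B$, by (10). Thus, the continuous function $t\mapsto|f(y_t)|$ starts in $[0,B]$ and takes no value in $(B,B+1]$. It stays in $[0,B]$, and all the points $y_t$ lie in $X_n$.

Cover $K$ by finitely many of the above neighborhoods, with centers $\nu_1,\dots,\nu_p$. Let $q$ be the average of the $q_{\nu_i}$, and put $\tau'=\min_i\tau_{\nu_i}/p$. Choose $r$ so that $X_r$ contains $x_0$ and the corresponding sets $X_n$.

Suppose that $\mu$ lies in the $i$th neighborhood. For $0\le t\le 1$, the point $q+t(x-q)$ is a convex combination of the points $q_{\nu_j}$, $j\ne i$, and

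$$q_{\nu_i}+t'(x-q_{\nu_i}),\qquad t'=\frac{t}{t+(1-t)/p}\le pt.$$

Hence, (9) holds with $q,\tau'$ in place of $z,\tau$. If $f_\mu(x)\le0$, we may take $t=\tau'$, and convexity gives

$$\tau'f_\mu(x)\ge-2\sup_{X_r}|f|.$$

This proves the lower bound.

Finally, let $z=x_0+\theta(q-x_0)$, with $0<\theta\le1/2$. Both $z$ and $2z-x_0$ lie in $X_r$. Continuity on the segment $[x_0,q]$ gives (8) for small $\theta$. The point $z+t(x-z)$ is a convex combination of $x_0$ and $q+t''(x-q)$, where

$$t''=\frac{t}{t+(1-t)\theta}\le t/\theta.$$

Therefore, (9) holds with $\tau=\theta\tau'$. □

**Theorem 4.1.** An $M$-convex, scalarly closed function $f:X\to R^k$ is regular in each of the following cases:

(a) $X$ is contained in a weakly compact convex subset of $E$;

(b) $E$ is a Banach space, $f$ is coercive, and its level sets are midpoint compact.

The condition on the level sets in (b) is automatic if $E$ is reflexive.

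**Proof.** In case (a), let $C$ be the weakly compact set, and translate so that $0\in C$. Then, $C-C$ is the unit ball of a Banach space continuously embedded in $E$. In this space, $f$ is scalarly closed and $X$ is bounded. Thus, the conclusions of Lemma 4.1, which do not involve the topology, hold in both cases. In both cases, the level sets are midpoint compact in $E$.

After adding a positive multiple of $e$, we may assume that $f\ge0$. Given $x_0$ and $\epsilon$, take $z,\tau,r$ from Lemma 4.1, and let $\gamma>0$. Lemma 2.1 and Theorem 3.1, applied on $X_r$, provide a continuous linear $T$ such that

$$f(y)\ge f(z)+T(y-z)-\gamma\tau e,\qquad\text{for all }y\in X_r. \tag{11}$$

For $x\in X$ and $\mu\in K$, put $t=\tau/(1+f_\mu(x))$. By convexity, (9), and (11),

$$t\big(f_\mu(x)-f_\mu(z)\big)\ge f_\mu(z+t(x-z))-f_\mu(z)\ge t\langle\mu,T(x-z)\rangle-\gamma\tau.$$

Division by $t$ yields

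$$(1+\gamma)f_\mu(x)\ge f_\mu(z)+\langle\mu,T(x-z)\rangle-\gamma.$$

Since $\mu$ is arbitrary, the continuous affine function

$$a(x)=\frac{f(z)+T(x-z)-\gamma e}{1+\gamma}$$

is a minorant of $f$ on the whole of $X$. From (11) with $y=2z-x_0$ and from (8), we get

$$(1+\gamma)a(x_0)\ge2f(z)-f(2z-x_0)-2\gamma e\ge f(x_0)-(\epsilon+2\gamma)e.$$

For small $\gamma$, it follows that $a(x_0)\ge f(x_0)-2\epsilon e$. Hence, $T/(1+\gamma)\in\partial_{2\epsilon}f(x_0)$.

The last assertion holds because the level sets in (b) are closed, bounded, and convex. □

**Corollary 4.1.** Let $X$ be a weakly compact convex set in a locally convex space. For $f:X\to R^k$, the following statements are equivalent:

(i) $f$ is $M$-convex and $M$-continuous;

(ii) every $f_\mu$, $\mu\in K$, is convex and lower semicontinuous;

(iii) $f$ is regular.

**Proof.** Lemma 2.1 shows that (i) implies (ii), and Theorem 4.1 shows that (ii) implies (iii). If (iii) holds, $M$-continuity follows at once from (1). For $M$-convexity, take $x_0=tx+(1-t)y$, average the inequalities (1) at $x$ and $y$, and let $\epsilon\to0$. □

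**Remark 4.1.** For $E=R^n$, the equivalence of (i) and (ii) is stated in Lemma 2.3 of Ref. 1. The argument given there places a polyhedron between $M$ and a bounded enlargement of $M$, which is possible only for polyhedral $M$. Our proof does not rely on that lemma.

## 5. Necessity of Midpoint Compactness

In this section, $E$ is a Banach space. We need two classical facts.

The first is that $M$ is simplicial if and only if it has the Riesz interpolation property: whenever $a_1,a_2\le b_1,b_2$, some $w$ satisfies $a_1,a_2\le w\le b_1,b_2$ (Ref. 14).

The second is the Kadec–Pełczyński selection principle (Ref. 15, Section 1.5): a bounded sequence that is bounded away from zero in norm and has no nonzero weak cluster point contains a basic subsequence. Recall also that the coefficient functionals $u_n^*$ of a basic sequence $(u_n)$, extended to $E$ with the same norms, satisfy $\|u_n^*\|\,\|u_n\|\le\kappa$ for some constant $\kappa$.

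**Lemma 5.1.** Let $C$ be a closed convex set that contains no line and is not midpoint compact. After a translation of $C$, we have $0\in C$, and there are a basic sequence $(u_n)$, a sequence $d_n\to0$, and $\ell\in E^*$ such that

$$\ell(u_n)=1,\qquad2(d_n\pm u_n)\in C.$$

**Proof.** Take nets $(x_\alpha)$, $(x'_\alpha)$ violating Definition 2.3, and translate the limit of their midpoints to $0$. The sets

$$A_n=\{u:2(d\pm u)\in C\text{ for some }d\text{ with }\|d\|\le1/n\}$$

are convex, symmetric, and decreasing. The net $(x_\alpha-x'_\alpha)/4$ lies eventually in each $A_n$ and has no weak cluster point.

*Case (a).* All the $A_n$ are unbounded. Choose $u_n\in A_n$ with $\|u_n\|\ge2^n$. If $u$ is a weak cluster point of $u_n/\|u_n\|$, then $tu\in C$ for all real $t$, so that $u=0$. Pass to a basic subsequence, and put $\ell=\sum u_n^*$. This series converges in norm.

*Case (b).* Some $A_n$ is bounded. Discarding finitely many of the sets, assume that all are. The net has a weak\* cluster point $u^{**}\in E^{**}\setminus E$, which lies in the weak\* closure of every $A_n$. We use a standard construction (see James, Ref. 16). Fix

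$$0<\theta<\operatorname{dist}(u^{**},E).$$

Inductively, choose $\ell_n$ in the unit ball of $E^*$, vanishing at $u_1,\dots,u_{n-1}$, with $u^{**}(\ell_n)>\theta$. Then, choose $u_n\in A_n$ with $\ell_i(u_n)>\theta$ for all $i\le n$.

A weak cluster point $u$ of $(u_n)$ would satisfy $\ell_i(u)\ge\theta$ for all $i$. It would also lie in the closed span of the $u_n$, which implies that $\ell_i(u)\to0$. Hence, there is no such point. Put $\ell=\ell_1/\theta$, pass to a basic subsequence, and replace $u_n$ by $u_n/\ell(u_n)$. As $\ell(u_n)>1$, the new vectors remain in the respective sets $A_n$. □

**Theorem 5.1.** Let $C$ be a closed convex subset of a Banach space, containing no line. The following statements are equivalent:

(i) every bounded, $M$-convex, $M$-continuous function on a closed convex subset of $C$ is regular;

(ii) $M$ is simplicial or $C$ is midpoint compact.

If (ii) fails, then (i) fails for an affine function.

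**Proof.** If $M$ is simplicial, apply the scalar Fenchel–Moreau theorem to each coordinate in a basis generating $M$. If $C$ is midpoint compact, apply Theorem 3.1. Thus, (ii) implies (i).

Suppose that (ii) fails. Put $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=-1$. Since interpolation fails, there are $y_1,\dots,y_4\in R^k$ with $-y_3,-y_4\le y_1,y_2$ such that no $w$ satisfies $\sigma_jw\le y_j$ for all $j$. Order intervals are compact and $M$ is closed. Hence, for some $\epsilon>0$, the system

$$\sigma_jw\le y_j+2\epsilon e,\qquad j=1,\dots,4, \tag{12}$$

has no solution.

Take the sequences of Lemma 5.1 and the constant $\kappa$. Pass to a subsequence, and arrange it in consecutive blocks of five terms $u_{nj},d_{nj}$, with $n\ge1$ and $0\le j\le4$, so that

$$\|d_{nj}\|\le4^{-n}/(16\kappa\|\ell\|).$$

For $j=1,\dots,4$, define

$$\delta_{nj}=\frac{2^{-n}}{\|\ell\|\,\|u_{nj}\|},\qquad z_{nj}=\sigma_ju_{n0}+\delta_{nj}u_{nj},\qquad\xi_{nj}=u_{nj}^*/\delta_{nj}.$$

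Then, $\delta_{nj}\le2^{-n}$ and $\|\xi_{nj}\|\le2^n\kappa\|\ell\|$. The $\xi_{nj}$ are biorthogonal to the $z_{nj}$. In all the sums below, $j$ runs from $1$ to $4$.

Let $Z$ be the closed convex hull of $0$ and all the $z_{nj}$. We first embed $Z$ in $C$. The operator

$$Jx=x+\sum_{n,j}\xi_{nj}(x)(d_{n0}+\delta_{nj}d_{nj})$$

satisfies $\|J-I\|\le1/2$, so it is an automorphism of $E$. Moreover,

$$Jz_{nj}=(d_{n0}+\sigma_ju_{n0})+\delta_{nj}(d_{nj}+u_{nj})\in\tfrac12C+\tfrac12\delta_{nj}C\subset C.$$

Thus, $JZ$ is a closed convex subset of $C$, and it suffices to construct the counterexample on $Z$.

The relations

$$\xi_{nj}\ge0,\qquad\sum_{n,j}\xi_{nj}\le1,\qquad u_{n0}^*=\sum_j\sigma_j\xi_{nj}$$

hold at $0$ and at every $z_{nj}$. They define a closed convex set, and therefore hold on $Z$. Applying $\ell$ to the basis expansion of $x\in Z$, we obtain

$$\ell(x)=\sum_{n,j}(\sigma_j+\delta_{nj})\xi_{nj}(x). \tag{13}$$

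Define a bounded affine function on $Z$ by

$$f(x)=\sum_{n,j}\xi_{nj}(x)y_j.$$

For $\mu\in K$, interpolation in $R$ provides a number $c_\mu$ with $\sigma_jc_\mu\le\langle\mu,y_j\rangle$ for all $j$. By (13), we have on $Z$

$$f_\mu=c_\mu\ell-c_\mu\sum_{n,j}\delta_{nj}\xi_{nj}+\sum_{n,j}\big(\langle\mu,y_j\rangle-\sigma_jc_\mu\big)\xi_{nj}.$$

The first series converges uniformly on $Z$, and the second has nonnegative continuous terms. Hence, $f$ is scalarly closed. By Lemma 2.1, it is $M$-continuous.

Suppose that $T\in\partial_\epsilon f(0)$. Since $f(0)=0$ and $f(z_{nj})=y_j$, we have

$$\sigma_jTu_{n0}+T(\delta_{nj}u_{nj})\le y_j+\epsilon e.$$

But $\|\delta_{nj}u_{nj}\|\to0$. For large $n$, the vector $w=Tu_{n0}$ solves (12), a contradiction. □

**Corollary 5.1.** Suppose that $M$ is not simplicial.

(i) A Banach space is reflexive if and only if every $M$-convex, $M$-continuous function on a closed bounded convex subset of it is regular.

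(ii) A Banach lattice has weakly compact order intervals if and only if every bounded, $M$-convex, $M$-continuous function on a closed convex subset of its positive cone is regular.

**Proof.** Combine Corollary 4.1 and Theorem 5.1 with Cases (a) and (b) following Definition 2.3. □

## 6. Lagrangian Functions

Let $N$ be a closed convex cone in a locally convex space $U$. Let $f:X\to R^k$ be $M$-convex, and let $g:X\to U$ be $N$-convex, in the sense that the set $\{(x,u):x\in X,\ u\in g(x)+N\}$ is convex. For $u\in U$, consider Problem P$(u)$:

$$\min f(x),\qquad\text{s.t. }x\in X,\quad g(x)\in u-N.$$

This problem is feasible exactly when $u$ belongs to the convex set $Q=g(X)+N$. A feasible point $x_u$ is an *ideal solution* if $f(x_u)\le f(x)$ for all feasible $x$. We shall use the following assumption.

(H) Problem P$(u)$ has an ideal solution $x_u$ for every $u\in Q$.

Under (H), the perturbation function $v(u)=f(x_u)$ is well defined and $M$-convex on $Q$.

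A standard example is the Gauss–Markov problem. There, $X$ is the set of $d$-tuples in a Hilbert space whose Gram matrix is at most the identity, $f$ is the Gram matrix with the semidefinite order, $g$ applies a bounded operator $A$ to each entry, and $N=\{0\}$. Projecting the entries of a feasible point onto $(\ker A)^\perp$ gives an ideal solution.

As in Ref. 1, let $Y^+$ consist of the continuous, positively homogeneous, $M$-convex functions $s:U\to R^k$ such that $s(u+n)\ge s(u)$ for $u\in U$, $n\in N$. Let $Y_1^+$ consist of the linear members of $Y^+$.

**Definition 6.1.** One of these classes *closes the gap* at $b\in Q$ if, for every $\epsilon>0$, it contains a function $s$ such that

$$f(x)+s(g(x)-b)\ge v(b)-\epsilon e,\qquad\text{for all }x\in X. \tag{14}$$

At $x=x_b$, the left-hand side of (14) is at most $v(b)$. Thus, no better bound can be expected.

**Theorem 6.1.** Assume (H). Let $Q$ be midpoint compact, and let $v$ be bounded. The following statements are equivalent:

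(i) for all $b\in Q$ and $\mu\in K$,

$$v_\mu(b)=\sup_{\lambda\in N^*}\ \inf_{x\in X}\big[f_\mu(x)+\lambda(g(x)-b)\big];$$

(ii) $Y^+$ closes the gap at every $b\in Q$;

(iii) $Y_1^+$ closes the gap at every $b\in Q$;

(iv) $v$ is scalarly closed.

**Proof.** Clearly, (iii) implies (ii). It also implies (i), by taking $\lambda=\langle\mu,s(\cdot)\rangle$ and using weak duality.

If (ii) holds, then (14) at $x=x_u$ and the monotonicity of $s$ give

$$v(u)+s(u-b)\ge v(b)-\epsilon e,\qquad\text{for all }u\in Q.$$

Since $s$ is continuous, $s(0)=0$, and $Q$ is closed, (iv) follows. The same argument, with $\lambda$ in place of $s$, shows that (i) implies (iv).

Assume (iv). Lemma 2.1 and Theorem 3.1 provide $T\in\partial_\epsilon v(b)$. For $x\in X$ and $n\in N$,

$$f(x)\ge v(g(x)+n)\ge v(b)+T(g(x)+n-b)-\epsilon e.$$

Replacing $n$ by $tn$ and letting $t\to\infty$, we see that $Tn\le0$. Hence, $s=-T$ belongs to $Y_1^+$. Taking $n=0$ gives (14). □

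As in Ref. 1, we call $g$ *$N$-continuous* if, for every $x_0\in X$ and every neighborhood $W$ of $0$ in $U$, we have $g(x)\in g(x_0)+W+N$ for all $x\in X$ near $x_0$.

**Theorem 6.2.** *Duality Theorem.* Let $X$ be compact and convex. Let $f$ be bounded, $M$-convex, and $M$-continuous, and let $g$ be $N$-convex and $N$-continuous. Suppose that $N$ is midpoint compact and that (H) holds. Then, $Y_1^+$ closes the gap at every $b\in Q$.

**Proof.** Consider a net $u_\alpha\in Q$, with ideal solutions $x_\alpha$. Along a subnet, $x_\alpha\to x\in X$. By $N$-continuity, along a further subnet,

$$u_\alpha=g(x)+n_\alpha+d_\alpha,\qquad n_\alpha\in N,\quad d_\alpha\to0. \tag{15}$$

If $u_\alpha\to u$, then $u-g(x)\in N$, so that $u\in Q$. If, in addition, $v_\mu(u_\alpha)\le r$ for all $\alpha$, then

$$v_\mu(u)\le f_\mu(x)\le\liminf f_\mu(x_\alpha)\le r.$$

Thus, $Q$ is closed and $v$ is scalarly closed.

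Now, let $u_\alpha,u'_\alpha\in Q$ have convergent midpoints. Write both nets in the form (15), along a common subnet. The midpoints of $n_\alpha$ and $n'_\alpha$ converge. Hence, $(n_\alpha)$ has a weak cluster point, and so has $(u_\alpha)$. This shows that $Q$ is midpoint compact. Since $v$ is bounded, Theorem 6.1 applies. □

Theorem 6.2 covers $N=\{0\}$ and $N=L^p_+$, $1\le p<\infty$. In infinite dimensions, these cones have no interior points, so Slater's condition is not available.

**Remark 6.1.** For nonsimplicial $M$, midpoint compactness cannot be omitted from Theorem 6.1. Take the function $f$ constructed in Theorem 5.1, with $U=E$, $g(x)=x$, and $N=\{0\}$. Then, $v=f$. Statement (i) holds by the scalar theory, and (ii) holds with $s(u)=\rho\|u\|e$ for large $\rho$, whereas (iii) fails. Such a problem exists, with $Q$ closed and bounded, in every nonreflexive Banach space.

**Remark 6.2.** For nonsimplicial $M$, it is not enough in Theorem 6.2 that Problem P$(b)$ alone have an ideal solution. With $\sigma_j,y_j$ as in (12), let $X\subset R\times R^k$ be the convex hull of $(0,0)$ and the four points $(\sigma_j,y_j)$. Put $g(t,y)=t$, $f(t,y)=y$, and $N=\{0\}$. Every feasible value of Problem P$(0)$ is a nonnegative combination of the vectors $y_i+y_j\ge0$, $i\le2<j$. Hence, $(0,0)$ is an ideal solution. However, a linear $s$ satisfying (14) at $b=0$ would give the solution $w=-s(1)$ of (12). This is the classical failure of the Hahn–Banach theorem for nonlattice orders.
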